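# A SHORT PROOF OF FERRIER'S CRITERION FOR THE DISTANCE TO A QUADRATICALLY DEFINED SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S\subset\mathbb R^n$ be defined by finitely many quadratic equations and inequalities. Ferrier proved that the Lagrangian dual bound equals the squared distance from a point to $S$ whenever the dual maximum is attained at a multiplier for which the Lagrangian has a positive definite Hessian. We derive his whole theorem from one polynomial identity and one completion of a square. The Lagrangian is minimized at a single multiplier, so we need no implicit function, no derivative of a matrix inverse and no strong duality theorem. If moreover the gradients of the active constraints are linearly independent, the same identity gives his stability theorem, with inequalities allowed.

**Résumé.** Soit $S\subset\mathbb R^n$ défini par un nombre fini d'équations et d'inéquations quadratiques. Ferrier a montré que la borne duale est égale au carré de la distance d'un point à $S$ dès que le maximum dual est atteint en un multiplicateur où le hessien du lagrangien est défini positif. Nous déduisons ce théorème d'une identité polynomiale, en complétant un carré. Si de plus les gradients des contraintes actives sont linéairement indépendants, la même identité donne son théorème de stabilité, même en présence d'inégalités.

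**AMS Subject Classification.** 90C46, 90C20.

*Keywords and phrases:* Distance, dual bound, quadratic constraints, optimality conditions.

## 1. Introduction

Lower bounds for the distance to the solution set of a polynomial system are used to avoid obstacles in robotics and to discard regions that contain no root (see [5]). Extra variables reduce such a system to a quadratic one, so we consider

$$S=\{x\in\mathbb R^n \mid f_i(x)=0,\ 1\le i\le p,\quad g_i(x)\le 0,\ p+1\le i\le p+q\}.$$

The $i$-th constraint function is $x^TA_ix+b_i^Tx+c_i$, with $A_i$ real symmetric. We do not assume that $S$ is convex, bounded or non-empty.

Let $F=(f_1,\dots,f_p,g_{p+1},\dots,g_{p+q})^T$ and $K=\mathbb R^p\times\mathbb R^q_+$. For $u\in\mathbb R^n$ and $\xi=(\lambda,\mu)\in\mathbb R^p\times\mathbb R^q$, the Lagrangian, the dual function and the dual bound (see Shor [9]) are

$$\mathcal L(x,\xi,u)=\|x-u\|^2+\xi^TF(x),\qquad h(\xi,u)=\inf_{x\in\mathbb R^n}\mathcal L(x,\xi,u),\qquad m^*(u)=\sup_{\xi\in K}h(\xi,u).$$

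Put

$$\mathcal A(\xi)=I+\sum_{i=1}^{p+q}\xi_iA_i,\qquad \Omega=\{\xi\in\mathbb R^{p+q}\mid \mathcal A(\xi)\text{ is positive definite}\}.$$

For $\xi\in\Omega$, the polynomial $\mathcal L(\cdot,\xi,u)$ has a positive definite quadratic part. It therefore has a unique minimizer $x(\xi,u)$.

The main theorem of Ferrier [5] (Th. 1.1, restated there as Th. 2.7) gives a condition under which the dual bound is exact.

**Theorem 1.1** (Ferrier). *Suppose that the maximum of $h(\cdot,u)$ over $K$ is attained at $\xi=(\lambda,\mu)\in\Omega\cap K$, and let $\bar x=x(\xi,u)$. Then:*

- *$h(\cdot,u)$ is differentiable at $\xi$, and*
  - *$\nabla_\lambda h(\xi,u)=(f_1(\bar x),\dots,f_p(\bar x))^T=0$,*
  - *$\frac{\partial h}{\partial\mu_i}(\xi,u)=g_i(\bar x)\le0$ if $\mu_i=0$,*
  - *$\frac{\partial h}{\partial\mu_i}(\xi,u)=g_i(\bar x)=0$ if $\mu_i>0$;*
- *$m^*(u)=\|\bar x-u\|^2=\min_{x\in S}\|x-u\|^2$.*

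The substance of the theorem is the formula $\nabla_\xi h(\xi,u)=F(\bar x)$. The earlier proofs that we know obtain it by following the minimizer as the multiplier moves. Ferrier uses the implicit function theorem and the chain rule. One can also use Danskin's theorem [3], after confining the nearby minimizers to a compact set; see [6] (Ch. XII) for the related approach through convex analysis.

The simplest proof that we know, and the closest to ours, is that of Zălinescu [11] (formula (11) and Prop. 9). It writes $h$ in terms of $\mathcal A(\xi)^{-1}$, differentiates the matrix inverse, and recognizes $F(\bar x)$ in the result. The same derivative is computed in [5] (Prop. 2.4). Wang and Kılınç-Karzan [10] (Lems. 1 and 3) prove a related exactness statement without derivatives, but they rely on conic strong duality and a minimax theorem.

We keep $\bar x$ fixed and expand the Lagrangian around it. Completing a square then gives both the differentiability of $h$ and its gradient. The passage from the gradient to exactness is the classical sufficiency argument for multipliers (see Everett [4], or [2], Lem. 2.1), which we include.

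Balancing quadratic growth against a linear perturbation is a familiar device in sensitivity analysis (see Bonnans and Shapiro [1], Ch. 4). For affine constraints, our estimate is the usual quadratic bound on the conjugate of a strongly convex function (see [8], Prop. 12.60). Our contribution is only to observe that this device replaces all the tools above. No result of the cited works is used in our proofs.

We also recover the two companion results of [5].

**Proposition 1.2** (Ferrier). *$m^*(u)=0$ if and only if $u\in S$.*

**Theorem 1.3.** *Under the hypothesis of Theorem 1.1, suppose that the gradients $\nabla F_i(\bar x)$, for those $i$ with $F_i(\bar x)=0$, are linearly independent. Then, on a neighborhood of $u$, the function $m^*$ equals the squared distance to $S$ and is differentiable with Lipschitz gradient.*

For $q=0$ this contains Theorem 1.3 of [5]. Local persistence of exactness under equality constraints is studied in greater generality by Cifuentes, Agarwal, Parrilo and Thomas [2]. That inequalities can be allowed without strict complementarity is to be expected from Robinson's theory of strong regularity [7].

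## 2. Dual problem

### 2.1. Definitions and notations

Vectors carry the Euclidean norm and matrices the operator norm. We write $M\succeq aI$ when $z^TMz\ge a\|z\|^2$ for all $z$. The $i$-th constraint is *active* at $x$ if $F_i(x)=0$.

For $\eta\in K$ and $x\in S$ we have $\eta^TF(x)\le0$. This gives weak duality:

$$h(\eta,u)\le\mathcal L(x,\eta,u)\le\|x-u\|^2\qquad(\eta\in K,\ x\in S).\tag{2.1}$$

### 2.2. Properties of the dual bound

The next two statements make up the whole proof of Theorem 1.1.

**Proposition 2.1.** *Let $\xi\in\Omega$ and $\bar x=x(\xi,u)$. Then $h(\cdot,u)$ is finite near $\xi$ and differentiable at $\xi$, with gradient $F(\bar x)$.*

*Proof.* Let $J$ be the matrix with columns $\nabla F_i(\bar x)=2A_i\bar x+b_i$. Since $\bar x$ is a minimizer, the polynomial $z\mapsto\mathcal L(\bar x+z,\xi,u)$ has constant term $h(\xi,u)$ and no linear term. Adding $\delta^TF(\bar x+z)$ to it, we get, for all $z\in\mathbb R^n$ and $\delta\in\mathbb R^{p+q}$,

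$$\mathcal L(\bar x+z,\xi+\delta,u)=h(\xi,u)+\delta^TF(\bar x)+\big[\,z^TJ\delta+z^T\mathcal A(\xi+\delta)z\,\big].\tag{2.2}$$

Choose $a>0$ with $\mathcal A(\xi)\succeq2aI$. For small $\delta$ we have $\|\sum_i\delta_iA_i\|\le a$, so $\mathcal A(\xi+\delta)\succeq aI$. The bracket is then at least

$$z^TJ\delta+a\|z\|^2=a\Big\|z+\frac{J\delta}{2a}\Big\|^2-\frac{\|J\delta\|^2}{4a},$$

and it vanishes at $z=0$. Taking the infimum over $z$ in (2.2) yields

$$-\frac{\|J\delta\|^2}{4a}\le h(\xi+\delta,u)-h(\xi,u)-\delta^TF(\bar x)\le0.\qquad\square$$

We state the main theorem for a local maximum, because this form is convenient later.

**Theorem 2.2.** *Let $\xi\in\Omega\cap K$ be a local maximizer of $h(\cdot,u)$ on $K$, and let $\bar x=x(\xi,u)$. Then all the conclusions of Theorem 1.1 hold, and $h(\xi,u)=m^*(u)$.*

*Proof.* By Proposition 2.1, $h(\cdot,u)$ is differentiable at $\xi$ and its $i$-th partial derivative is $F_i(\bar x)$. Every coordinate of $\xi$ can be increased without leaving $K$, so $F_i(\bar x)\le0$. If $i\le p$ or $\xi_i>0$, this coordinate can also be slightly decreased, so $F_i(\bar x)=0$. This is the first assertion.

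It follows that $\bar x\in S$ and $\xi^TF(\bar x)=0$. Hence, by (2.1),

$$\|\bar x-u\|^2=h(\xi,u)\le m^*(u)\le\inf_{x\in S}\|x-u\|^2\le\|\bar x-u\|^2.\qquad\square$$

Theorem 1.1 is now proved.

**Remark 2.3.** One can see why the derivative of the inverse is not needed. Write $\mathcal L=x^T\mathcal Ax+\mathcal B^Tx+\mathcal C$, where the coefficients are polynomials in $(\xi,u)$, affine in $\xi$. On $\Omega\times\mathbb R^n$, completing the square gives

$$h=\mathcal C-\tfrac14\,\mathcal B^T\mathcal A^{-1}\mathcal B.\tag{2.3}$$

If the origin of $\mathbb R^n$ is placed at $\bar x$, then $\mathcal B$ vanishes at the multiplier under study. The last term is thus of second order and contributes nothing to the gradient.

We turn to the companion results.

*Proof of Proposition 1.2.* We have $0\in\Omega\cap K$, $h(0,u)=0$ and $x(0,u)=u$. If $m^*(u)=0$, then $\xi=0$ is a maximizer, and Theorem 2.2 gives $u\in S$. If $u\in S$, then (2.1) with $x=u$ gives $0=h(0,u)\le m^*(u)\le0$. $\square$

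*Proof of Theorem 1.3.* Choose $a,r>0$ such that $\mathcal A(\eta)\succeq aI$ on the compact set

$$D=\{\eta\in K\mid\|\eta-\xi\|\le r\}.$$

First we show that $h(\eta,u)<h(\xi,u)$ whenever $\eta=\xi+\delta\in D$ and $\delta\ne0$. By Theorem 2.2,

$$\delta^TF(\bar x)=\eta^TF(\bar x)=\sum_{i>p}\eta_ig_i(\bar x),$$

and each term of this sum is non-positive. If the sum is negative, take $z=0$ in (2.2). If it is zero, then $\eta_i=0=\xi_i$ for every inactive constraint. So $J\delta$ is a non-trivial combination of the active gradients, and $J\delta\neq0$. The bracket in (2.2) is then negative for $z=-tJ\delta$ with $t>0$ small. In both cases the strict inequality follows.

Next we move the point $u$. By (2.3), $h$ is continuous on $D\times\mathbb R^n$. The set $\Sigma=\{\eta\in K\mid\|\eta-\xi\|=r\}$ is compact, so there is an open neighborhood $U$ of $u$ such that

$$h(\eta,v)<h(\xi,v)\qquad(\eta\in\Sigma,\ v\in U).$$

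For $v\in U$, let $\xi_v$ maximize $h(\cdot,v)$ over $D$. Then $\xi_v\notin\Sigma$, so $\xi_v$ is a local maximizer on $K$. By Theorem 2.2, the point $x_v=x(\xi_v,v)$ lies in $S$, and

$$m^*(v)=h(\xi_v,v)=\|x_v-v\|^2=\min_{x\in S}\|x-v\|^2.$$

Moreover (2.1), together with (2.2) at $(\xi_v,v)$ for $\delta=0$, gives

$$\|y-v\|^2\ge\mathcal L(y,\xi_v,v)\ge m^*(v)+a\|y-x_v\|^2\qquad(y\in S,\ v\in U).\tag{2.4}$$

Last, for $v,w\in U$ put $e(v,w)=\|x_v-w\|^2-m^*(w)$. From (2.4), and by expanding the squares,

$$e(v,w)\ge a\|x_w-x_v\|^2,\qquad e(v,w)+e(w,v)=2(x_w-x_v)^T(w-v).$$

The Cauchy–Schwarz inequality now gives

$$\|x_w-x_v\|\le\frac1a\|w-v\|,\qquad 0\le e(v,w)\le\frac2a\|w-v\|^2.$$

Thus $m^*(w)=\|x_v-w\|^2+O(\|w-v\|^2)$. So $m^*$ is differentiable at $v$, and its gradient $\nabla m^*(v)=2(v-x_v)$ is Lipschitz on $U$. $\square$

**Remark 2.4.** When inequalities are present, $m^*$ need not be twice differentiable. For $S=\{x\in\mathbb R\mid x\le0\}$, the hypotheses of Theorem 1.3 hold at $u=0$, $\xi=0$, and $m^*(v)=\max(v,0)^2$.

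## 3. Conclusion

Ferrier's criterion follows from the expansion (2.2) of the Lagrangian around one minimizer. Near a multiplier in $\Omega$, the dual function lies between an affine function and the same function minus a square, and this determines its gradient. The proofs that differentiate $x(\xi,u)$ or $\mathcal A(\xi)^{-1}$ give more, namely the higher derivatives of $h$. The Hessian is needed for the Newton iterations of [5], but it plays no part in the exactness theorem.

## References

[1] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*. Springer, New York (2000).

[2] D. Cifuentes, S. Agarwal, P.A. Parrilo and R.R. Thomas, On the local stability of semidefinite relaxations. arXiv:1710.04287 (version of December 2018).

[3] J.M. Danskin, The theory of max-min, with applications. *SIAM J. Appl. Math.* **14** (1966) 641–664.

[4] H. Everett III, Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Oper. Res.* **11** (1963) 399–417.

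[5] Ch. Ferrier, Computation of the distance to semi-algebraic sets. *ESAIM Control Optim. Calc. Var.* **5** (2000) 139–156.

[6] J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms II*. Springer, Berlin (1993).

[7] S.M. Robinson, Strongly regular generalized equations. *Math. Oper. Res.* **5** (1980) 43–62.

[8] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*. Springer, Berlin (1998).

[9] N.Z. Shor, Dual estimates in multiextremal problems. *J. Global Optim.* **2** (1992) 411–418.

[10] A.L. Wang and F. Kılınç-Karzan, On the tightness of SDP relaxations of QCQPs. arXiv:1911.09195 (version of November 2020).

[11] C. Zălinescu, On quadratic optimization problems and canonical duality theory. arXiv:1809.09032 (2018).
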